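# Adaptive Matching Identification: The Average-Case Sample Complexity Is $\Theta(n\epsilon^{-2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of selecting a feasible set of arms with aggregate regret at most $\epsilon$ when the means of the $n$ arms are drawn from a prior. For top-$K$ selection, Chen, Chen, Zhang and Zhou (2017) showed that well-spread means reduce the number of pulls from $n/\epsilon^2$ to about $n/\sqrt\epsilon$, and they proposed matroids and matchings for further study. We show that matchings obey a different law. For perfect matchings in a large random regular bipartite graph, the sample complexity is $\Theta(n\epsilon^{-2/3})$, with no logarithmic factor, under every prior whose density on $[0,1]$ is bounded above and below. Our algorithm does not know the prior and is PAC on every instance. Our lower bound holds even when the prior is known. We also prove that every family with exponentially many feasible sets requires $\Omega(n/\sqrt\epsilon)$ pulls, and that every such matroid attains this rate up to a $\log\epsilon^{-1}$ factor.

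## 1 Introduction

Many selection problems come with a constraint. A crowdsourcing platform, for example, may have to assign workers to jobs, where each worker is eligible for a few jobs and the quality of each eligible pair must be learned from paid tests. The platform needs an assignment of nearly optimal average quality. How many tests does this take on a typical instance?

Formally, there are $n$ arms, and a pull of arm $i$ returns an independent reward in $[0,1]$ with unknown mean $\theta_i$. We are given a family $\mathcal F$ of feasible $K$-subsets of $[n]$. For $y\in\mathbb R^n$, write $y(S)=\sum_{i\in S}y_i$ and $f(y)=\max_{S\in\mathcal F}y(S)$. The *aggregate regret* of $S\in\mathcal F$ (Zhou et al., 2014) is
$$\mathcal R(S)=\frac{f(\theta)-\theta(S)}{K}.$$
We call $S$ *$\epsilon$-optimal* if $\mathcal R(S)\le\epsilon$, and we let $S^*$ denote an optimal set.

For top-$K$ selection, the worst-case sample complexity at constant confidence is $\Theta(n/\epsilon^2)$. Chen, Chen, Zhang and Zhou (2017), henceforth CCZZ, observed that typical instances are much easier. If $K=\Theta(n)$ and the means are spread like the quantiles of a regular prior, their algorithm uses $O(n\epsilon^{-1/2}\log\epsilon^{-1})$ pulls. Their lower bound concerns other instances, so it does not show that this rate is necessary. Their conclusion asks about matroids and matchings.

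In this paper we find the average-case exponent for top-$K$ selection, for matroids, and for perfect matchings in random regular bipartite graphs. It is $1/2$ for the first two and $2/3$ for the third.

### 1.1 Summary of Main Results

**Definition 1.** A prior on $[0,1]$ is *spread* if it has a density $\varphi$ with $1/c\le\varphi\le c$ on $[0,1]$, for some $c\ge1$. In a *random instance*, the means are drawn independently from a fixed spread prior.

**Definition 2.** Fix $d\ge3$. A *tree-like expander* is a sequence of $d$-regular bipartite graphs, with $K\to\infty$ vertices per side and $n=dK$ edges, such that:

1. for every fixed $\ell$, there are $o(n)$ cycles of length at most $\ell$;
2. for some fixed $\alpha>0$, every set $U$ of at most $K/2$ vertices on one side has at least $(1+\alpha)|U|$ neighbors.

Standard examples are random $d$-regular bipartite graphs (with high probability) and the bipartite graphs of Lubotzky et al. (1988). The arms are the edges.

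Throughout, $\epsilon$ and $\delta$ are small and fixed while $n\to\infty$. The symbol $o(\cdot)$ and the phrase "with high probability" (whp) refer to this limit. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the prior and on the fixed parameters of the family, but never on $n$, $\epsilon$ or $\delta$.

**Theorem 1.** *Let $\mathcal F$ be the perfect matchings of a tree-like expander. There is an algorithm, which is not given the prior, such that for all sufficiently large $n$:*

1. *on every instance, it returns an $\epsilon$-optimal matching with probability at least $1-\delta$, using $O(n/\epsilon^2)$ pulls in expectation;*
2. *on a random instance, it uses $O(n\epsilon^{-2/3})$ pulls in expectation.*

The second bound is optimal in a strong sense.

**Theorem 2.** *For the same families, consider a random instance with Bernoulli rewards. There is a constant $a>0$ such that, for every $\epsilon<a$, any algorithm making at most $an\epsilon^{-2/3}$ pulls returns an $\epsilon$-optimal matching with probability $o(1)$. This holds even if the algorithm knows the prior.*

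By truncation, any algorithm that succeeds with probability at least $0.1$ makes $\Omega(n\epsilon^{-2/3})$ pulls in expectation.

Call a sequence of families *rich* if $|\mathcal F|=e^{\Omega(n)}$. This forces $K=\Theta(n)$. The families above are rich, because a $d$-regular bipartite graph with $d\ge3$ has at least $(4/3)^K$ perfect matchings (Schrijver, 1998).

**Theorem 3.** *For every rich family, Theorem 2 holds with $an\epsilon^{-1/2}$ in place of $an\epsilon^{-2/3}$. If the family consists of the bases of a matroid, then for all sufficiently large $n$, $O(n\epsilon^{-1/2}\log\epsilon^{-1})$ pulls suffice to find an $\epsilon$-optimal set of a random instance with probability at least $0.9$.*

Thus the top-$K$ rate of CCZZ is optimal up to its logarithm, and no rich family has a smaller exponent.

The following intuition explains the exponent $2/3$. At accuracy $h$, a fraction $h$ of the edges are undecided. They form alternating paths of length about $1/h$, and each path is a single decision worth about $h$. The aggregate regret is therefore $h^3$. Estimating the alternating sum along such a path to accuracy $h$ takes $h^{-3}$ pulls per edge. The total is $nh^{-2}=n\epsilon^{-2/3}$.

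### 1.2 Review of and Comparison with Related Works

Chen et al. (2014) introduced combinatorial pure exploration. Their bounds combine the gaps of individual arms with the squared width of an exchange class, which for matchings is governed by the lengths of alternating cycles. Chen, Gupta and Li (2016) treated matroids, including worst-case aggregate regret. For exact identification, sharper instance-dependent bounds were given by Chen, Gupta, Li, Qiao and Wang (2017), Katz-Samuels et al. (2020) and Jourdan et al. (2021). The gap-entropy conjecture for a single best arm was recently resolved (Aronow et al., 2026; Yao et al., 2026). Komiyama et al. (2021) determined the Bayesian simple regret of best-arm identification with a fixed number of arms.

To our knowledge, no earlier work determines the average-case cost of aggregate regret for matchings. For comparison, the worst-case guarantee is $O(n/\epsilon^2)$, and Lemma 10 shows that uniform sampling needs $\Omega(n/\epsilon)$ pulls to reach expected regret $\epsilon$ even on random instances.

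Our analysis of random instances draws on probabilistic combinatorial optimization. Aldous and Percus (2003) predicted that changing a fraction $h$ of an optimal matching costs order $h^3$. Aldous et al. (2008) proved the analogous quadratic law for spanning trees, and Lemma 3 uses the matroid form of their exchange inequality. Theorem 5 is a bound of the Aldous–Percus type, in the form our algorithm requires; we prove it as a tool. The messages on the infinite tree, identity (4) and the passage to finite graphs follow the method of Aldous (1992, 2001). Enriquez et al. (2024) develop that method for maximum-weight matchings in sparse graphs.

Algorithm 1 uses exponential weights with importance sampling (Auer et al., 2002). Its analysis uses the self-bounding technique of Zimmert and Seldin (2021), with an entropy penalty as in Ito et al. (2022). Lemma 2 builds on the isolation argument of Mulmuley et al. (1987). Lemma 8 uses short augmenting paths as in Motwani (1994), and Lemma 9 follows the local-sampling approach of Parnas and Ron (2007) and Nguyen and Onak (2008).

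## 2 An Instance Dependent Algorithm for $\epsilon$-Optimal Sets

For a distribution $\nu$ on $\mathcal F$, let $\mathcal R(\nu)$ be its mean regret, $\mathrm{Ent}(\nu)$ its entropy in nats, and $p_i=\nu(i\in S)$ its marginals. Define
$$V(\nu)=\sum_i\sqrt{p_i(1-p_i)}.$$
We also use the soft maximum at temperature $T>0$,
$$F_T(y)=T\ln\sum_{S\in\mathcal F}e^{y(S)/T}=\max_\nu\{y\cdot p+T\,\mathrm{Ent}(\nu)\}.\tag{1}$$
The maximum is attained by the Gibbs distribution $\nu(S)\propto e^{y(S)/T}$. We assume $|\mathcal F|\ge2$.

> **Algorithm 1: GibbsExplore**
>
> **Input:** a budget $N\ge2n$ and temperatures $T_n\ge\dots\ge T_N$ with $sT_s\ge n$.
>
> 1. Set $L_n=0\in\mathbb R^n$.
> 2. For $s=n,\dots,N$:
>    - Put $\beta_s=s^3T_s$ and $\nu_s(S)\propto e^{L_s(S)/\beta_s}$. Let $p$ be the marginals of $\nu_s$.
>    - Pull a random arm $I$, chosen with probabilities $\pi_i=\sqrt{p_i(1-p_i)}/V(\nu_s)$, and observe $Y$.
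>    - With $b_i=\mathbf 1\{p_i\le1/2\}$, put $\hat\theta_i=b_i+\mathbf 1\{i=I\}(Y-b_I)/\pi_I$.
>    - Set $L_{s+1}=L_s+s^2\hat\theta$.
> 3. Choose $s$ with probability proportional to $s^2$, and return a draw from $\nu_s$.

The hardness of an instance at round $s$ is
$$\Phi_s=\max_\nu\Big\{6T_s\,\mathrm{Ent}(\nu)+\frac{8V(\nu)^2}{sT_s}-K\mathcal R(\nu)\Big\}.$$
It is small when all distributions of low regret have low entropy and nearly integral marginals.

**Theorem 4.** *On every instance, Algorithm 1 makes at most $N$ pulls, and its expected regret is at most*
$$\frac{4}{KN^3}\Big(2n^4T_n+\sum_{s=n}^Ns^2\Phi_s\Big).$$

### 2.1 Regret of Algorithm 1

We first bound the effect of one pull.

**Lemma 1.** *In every round,*
$$F_{\beta_s}(L_{s+1})\le F_{\beta_s}(L_s)+s^2\Big(\hat\theta\cdot p+\frac{4V(\nu_s)^2}{sT_s}\Big).$$

*Proof.* Fix $I$ and $Y$, and write $V=V(\nu_s)$ and $\eta=1/(sT_s)\le1/n$. Let $x$ be the indicator vector of a draw from $\nu_s$, and put
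$$W=\hat\theta\cdot(x-p)=b\cdot(x-p)+\frac{Y-b_I}{\pi_I}(x_I-p_I).$$
Both summands have mean zero and standard deviation at most $V$, the first by Minkowski's inequality. Hence $\mathbf EW^2\le4V^2$.

The first summand is at most $n$. By the choice of $b_I$, the second is at most $\min(p_I,1-p_I)/\pi_I\le V\le n/2$. Thus $\eta W\le3/2$. Since $e^z\le1+z+z^2$ for $z\le3/2$, we get $\ln\mathbf Ee^{\eta W}\le4\eta^2V^2$. Finally,
$$F_{\beta_s}(L_{s+1})-F_{\beta_s}(L_s)=s^2\hat\theta\cdot p+\beta_s\ln\mathbf Ee^{\eta W}.\qquad\square$$

*Proof of Theorem 4.* For $s>n$, (1) gives
$$F_{\beta_s}(L_s)-F_{\beta_{s-1}}(L_s)\le(\beta_s-\beta_{s-1})\,\mathrm{Ent}(\nu_s)\le3s^2T_s\,\mathrm{Ent}(\nu_s).$$
Also $F_{\beta_n}(0)\le n^4T_n$ and $F_{\beta_N}(L_{N+1})\ge L_{N+1}(S^*)$.

Given the past, $\hat\theta_i$ is unbiased whenever $\pi_i>0$. An arm with $\pi_i=0$ lies in all feasible sets or in none, so it cancels from $\hat\theta(S^*)-\hat\theta\cdot p$. Summing Lemma 1 and taking expectations yields
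$$\sum_ss^2\,\mathbf E[K\mathcal R(\nu_s)]\le n^4T_n+\sum_ss^2\,\mathbf E\Big[3T_s\,\mathrm{Ent}(\nu_s)+\frac{4V(\nu_s)^2}{sT_s}\Big].$$
The last bracket is at most $(\Phi_s+K\mathcal R(\nu_s))/2$. Rearranging and using $\sum_{s=n}^Ns^2\ge N^3/4$ proves the theorem. $\square$

## 3 The Hardness of Random Instances

To apply Theorem 4, we bound $\mathrm{Ent}$ and $V$ in terms of the regret. Fix $\rho_0\in(0,1/2)$ and write $\rho(\nu)=\max\{\mathcal R(\nu),\rho_0\}$. No implied constant depends on $\rho_0$.

### 3.1 The Entropy of Near-Optimal Sets

Set $\gamma=2$ for an arbitrary family, and $\gamma=3$ for the perfect matchings of a tree-like expander. The next lemma is used in both the upper and the lower bounds.

**Lemma 2.** *Fix $T\in(0,1]$. Let $y\in[0,1]^n$ have independent coordinates, each falling in any given interval of length $T$ with probability $O(T)$. Then whp $F_T(y)-f(y)=O(nT^\gamma)$, with a constant independent of $T$.*

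*Proof.* Changing one coordinate changes $F_T$ and $f$ by at most $1$. By McDiarmid's inequality, both are whp within $o(n)$ of their expectations. Let $\nu$ be the Gibbs distribution, with marginals $p$. By (1), $F_T-f\le T\,\mathrm{Ent}(\nu)$, so it suffices to prove
$$\mathbf E\,\mathrm{Ent}(\nu)=O(nT^{\gamma-1})+o(n).$$
The hypothesis implies that, for every real $z$,
$$\mathbf Ee^{-|y_i-z|/(4T)}=O(T).\tag{2}$$
We will use $-p\ln p\le\sqrt p$ and $-(1-p)\ln(1-p)\le p$.

*Arbitrary families.* If $0<p_i<1$, the log-odds of $p_i$ equal $(y_i-z_i)/T$, where $z_i$ depends only on the other coordinates. The indicator of arm $i$ therefore has entropy at most $2e^{-|y_i-z_i|/(2T)}$. Subadditivity and (2) give the bound.

*Perfect matchings.* Fix a vertex $v$. The marginals of its edges are proportional to $e^{z_e/T}$, where $z_e=y_e+b_e$ and $b_e\in[-\infty,\infty)$ depends only on edges not incident to $v$. Call two edges with the largest marginals *major* at $v$, and the others *minor*. If $e''$ is minor with $p_{e''}>0$, and $e,e'$ are major with $z_e\ge z_{e'}$, then
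$$\sqrt{p_{e''}}\le e^{-(z_e-z_{e''})/(2T)}\le e^{-|z_e-z_{e'}|/(4T)}\,e^{-|z_e-z_{e''}|/(4T)}.$$
For each fixed triple of distinct edges, the right side has expectation $O(T^2)$, by (2) applied to $y_{e'}$ and $y_{e''}$.

Draw a matching from $\nu$. Let $U_v$ name its edge at $v$ if that edge is minor at $v$, and be blank otherwise. The entropy of $U_v$ is at most $2\sum_{e''\text{ minor}}\sqrt{p_{e''}}$, which has expectation $O(T^2)$.

Given all the $U_v$, the unnamed edges of the matching cover a known set of vertices and are major at both ends. Edges that are major at both ends form disjoint paths and cycles. Each path allows at most one completion, and each cycle at most two. The graph has only $o(n)$ vertex-disjoint cycles, so the remaining entropy is $o(n)$. $\square$

**Corollary 1.** *In a random instance, whp every $\nu$ satisfies $\mathrm{Ent}(\nu)=O(n\rho(\nu)^{1-1/\gamma})$.*

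*Proof.* By (1), $T\,\mathrm{Ent}(\nu)\le K\mathcal R(\nu)+F_T(\theta)-f(\theta)$. Apply Lemma 2 to the finitely many powers of two in $[\rho_0/2,1]$, and choose $T$ within a factor two of $\rho(\nu)^{1/\gamma}$. $\square$

### 3.2 Matroids

**Lemma 3.** *For the bases of a matroid and a random instance, whp every $\nu$ satisfies $V(\nu)^2=O(n^2\rho(\nu)\log\rho_0^{-1})$.*

*Proof.* Let $\Delta_i$ be the smallest loss from a single feasible exchange in $S^*$ that involves $i$, or $\infty$ if there is none. For any basis $S$, there is a bijection $\sigma:S^*\setminus S\to S\setminus S^*$ such that each $S^*-i+\sigma(i)$ is a basis (Brualdi, 1969). With $q_i=\nu(i\in S\triangle S^*)$, this gives $\sum_i\Delta_iq_i\le2K\mathcal R(\nu)$.

Fix $g>0$ and a set $J$ of $k$ arms. If $J$ is disjoint from $S^*$, then $S^*$ is the best basis avoiding $J$. That basis and its weights are determined by the means outside $J$. Given those means, the condition $\Delta_i\le g$ confines each $\theta_i$, $i\in J$, to an interval of length $g$.

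Hence the probability that $k$ arms outside $S^*$ have $\Delta_i\le g$ is at most $\binom nk(cg)^k$. This is $o(1)$ for $k=\lceil3cgn\rceil$. The same argument applies to arms inside $S^*$, using the best basis containing $J$.

Using dyadic values of $g$, we find that whp $\#\{i:\Delta_i\le g\}=O(gn)$ for all $g\ge\sqrt{\rho_0}$. By Cauchy–Schwarz,
$$V(\nu)\le\sum_i\sqrt{q_i}\le O(n\sqrt{\rho_0})+\Big(2K\mathcal R(\nu)\sum_{\Delta_i>\sqrt{\rho_0}}\Delta_i^{-1}\Big)^{1/2}.$$
The last sum is $O(n\log\rho_0^{-1})$. $\square$

*Proof of the upper bound in Theorem 3.* Run Algorithm 1 with $T_s=\Lambda n/s$, where $\Lambda$ is a large constant times $\log\rho_0^{-1}$. By Lemma 3 and Corollary 1, whp all $\nu$ and $s$ satisfy
$$\frac{8V(\nu)^2}{sT_s}\le\frac{K\rho(\nu)}2,\qquad 6T_s\,\mathrm{Ent}(\nu)\le\frac{K\rho(\nu)}2+O(nT_s^2).$$
Thus $\Phi_s\le K\rho_0+O(nT_s^2)$, and Theorem 4 bounds the expected regret by $O(\rho_0+\Lambda^2n^2/N^2)$. Take $\rho_0$ to be a small multiple of $\epsilon$ and $N$ a large multiple of $\Lambda n/\sqrt\epsilon$, and apply Markov's inequality. $\square$

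### 3.3 Perfect Matchings

**Theorem 5.** *For the perfect matchings of a tree-like expander and a random instance, whp every $\nu$ satisfies $V(\nu)=O(n\rho(\nu)^{1/3})$.*

We first prove the corresponding bound on the infinite $d$-regular tree $\mathbb T$ with root $o$. A process on $\mathbb T$ is *invariant* if its law is preserved by all automorphisms. We use the mass-transport principle: if vertices send each other nonnegative amounts in an invariant way, the expected amounts sent and received by $o$ are equal (see Aldous and Lyons, 2007).

#### 3.3.1 Messages on the Tree

The following lemma is proved in the Appendix.

**Lemma 4.** *There is an integrable random variable $X$ with the same law as $\max_{1\le j<d}(\theta_j-X_j)$. Here the $X_j$ are copies of $X$, the $\theta_j$ follow the prior, and all are independent.*

Let $Z=\theta_1-X_1$ have distribution function $\Psi$ and density $\psi\le c$. Then $X$ has distribution function $\Psi^{d-1}$, so
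$$\psi(z)=(d-1)\int\varphi(z+z')\,\Psi(z')^{d-2}\psi(z')\,dz'.\tag{3}$$
In particular, $\psi$ is continuous. The variables $X$ and $Z$ have the same support $\Sigma$, and $\Sigma\supseteq[0,1]-\Sigma$. Applying this twice gives $\Sigma\supseteq\Sigma+[-1,1]$, so $\Sigma=\mathbb R$. By (3), $\psi>0$ everywhere.

Give the edges of $\mathbb T$ independent means. We attach *messages* $X_{u\to v}$ and *offers* $Z_v(u)$ to adjacent vertices so that
$$Z_v(u)=\theta_{uv}-X_{u\to v},\qquad X_{v\to u}=\max_{w\sim v,\ w\ne u}Z_v(w).$$
For a finite subtree, take its incoming messages to be independent copies of $X$, independent of the means of the edges meeting it, and compute the rest by the recursion. These laws are consistent by Lemma 4, so Kolmogorov's theorem gives an invariant process. The offers made to a finite subtree from outside are independent copies of $Z$, and are independent of the means inside it.

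Rank the edges at $v$ by their offers $Z_v^{(1)}>\dots>Z_v^{(d)}$. An edge $uv$ is first at $v$ exactly when $\theta_{uv}>X_{u\to v}+X_{v\to u}$. This condition is symmetric, so the first edges form a perfect matching $M^\circ$. Define
$$\kappa_v=Z_v^{(2)}-Z_v^{(3)},\qquad w^\circ=\mathbf E\big[Z_o^{(1)}+Z_o^{(2)}\big].$$

Let $p$ be a fractional perfect matching that is jointly invariant with the means and messages. By invariance, $\mathbf E[p_{ou}X_{u\to o}]=\mathbf E[p_{ou}X_{o\to u}]$. Therefore
$$\mathbf E\sum_{u\sim o}p_{ou}\theta_{ou}=\mathbf E\sum_{u\sim o}p_{ou}\big(Z_o(u)+X_{o\to u}\big)=w^\circ-\mathbf E\sum_{u\sim o}p_{ou}\big(Z_o^{(2)}-Z_o(u)\big)_+.\tag{4}$$
We call the left side the *value* of $p$. In particular, $M^\circ$ has value $w^\circ$.

#### 3.3.2 Tight Paths

Identity (4) charges nothing for first and second edges, so we must show that long paths of such edges are rare. Call a path *tight* if, at each interior vertex, its two edges are the first and second edges there. Let $\mathcal B_\ell$ be the event that a tight path with $\ell$ edges starts at $o$.

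For $g\ge0$, let $Q_g$ be the operator on $L^2(\mathbb R)$ with kernel
$$Q_g(z,z')=(d-1)\,\Psi(z-g)^{(d-2)/2}\,\varphi(z+z')\,\Psi(z'-g)^{(d-2)/2}.$$

**Lemma 5.** *For $k\ge2$, we have $\int_0^\infty\|Q_g\|^k\,dg=O(1/k)$.*

*Proof.* By (3), $Q_0$ fixes the positive function $\psi\Psi^{(d-2)/2}$. Its kernel is symmetric and nonnegative, so Schur's test gives $\|Q_0\|\le1$.

On the support of the kernel we have $0\le z+z'\le1$, so $\min(z,z')\le1/2$. Also $\int_{-\infty}^{1/2}\Psi<\infty$, since $Z$ is integrable. It follows that $Q_0$ is Hilbert–Schmidt, hence compact. The operator with kernel $\varphi(z+z')$ has norm at most $1$, so $\|Q_g\|^2\le(d-1)^2\Psi(1/2-g)$. Thus $\int_0^\infty\|Q_g\|^2dg<\infty$.

We claim that $\liminf_{g\downarrow0}(1-\|Q_g\|)/g>0$. Write $Q_g=D_gQ_0D_g$, where $D_g$ is multiplication by $(\Psi(z-g)/\Psi(z))^{(d-2)/2}\le1$. If the claim fails, there are $g_j\downarrow0$ and unit vectors $h_j$ such that $\chi_j=Q_0D_{g_j}h_j$ satisfies
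$$1\ge\|\chi_j\|\ge\|D_{g_j}\chi_j\|=1-o(g_j).$$
By compactness, a subsequence of $\chi_j$ converges in $L^2$ and almost everywhere to a unit vector $\chi$. Fatou's lemma gives
$$(d-2)\int\frac\psi\Psi\,\chi^2\le\liminf_j\int\frac{1-D_{g_j}^2}{g_j}\,\chi_j^2=0.$$
This contradicts $\psi>0$, and the claim follows.

Since $\|Q_g\|$ is nonincreasing in $g$, there is a $\beta>0$ with $\|Q_g\|\le e^{-\beta\min(g,1)}$. Splitting the integral at $g=1$ bounds it by $1/(\beta k)+O(e^{-\beta(k-2)})$. $\square$

**Lemma 6.** *For all $\ell\ge1$ and $y>0$,*
$$\mathbf{Pr}[\mathcal B_\ell]=O(1/\ell),\qquad\mathbf{Pr}[\mathcal B_\ell,\ \kappa_o\le y]=O(y/\ell).$$

*Proof.* The offers at $o$ are independent with bounded density, which settles the case $\ell\le3$. Otherwise put $k=\ell-1$, and fix one of the $d(d-1)^k$ paths $o=u_0,u_1,\dots,u_{k+1}$.

Let $\theta_i$ be the mean of $u_iu_{i+1}$. For $1\le i\le k$, let $W_i$ be the best offer to $u_i$ from off the path; its distribution function is $\Psi^{d-2}$. Put $A_1=Z_{u_1}(u_0)$ and $B_k=Z_{u_k}(u_{k+1})$, and define
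$$A_{i+1}=\theta_i-A_i,\qquad B_i=\theta_i-B_{i+1}\qquad(1\le i<k).$$
If the path is tight, the message recursion shows that $A_i$ and $B_i$ are the two offers to $u_i$ along the path. Hence the event
$$\mathcal E=\{W_i\le\min(A_i,B_i)\text{ for }1\le i\le k\}$$
occurs.

The variables $A_1,B_k,\theta_1,\dots,\theta_{k-1},W_1,\dots,W_k$ are independent, and $A_1,B_k$ have densities $h_A,h_B\le c$. Change variables to $z_i=(A_i+B_i)/2$ and $g=(A_1-B_1)/2$. The differences $A_i-B_i$ only alternate in sign, so
$$\theta_i=z_i+z_{i+1},\qquad\min(A_i,B_i)=z_i-|g|.$$
The Jacobian has absolute value $2$, which gives
$$\mathbf{Pr}[\mathcal E]=2\iint h_A(z_1+g)\,h_B\big(z_k+(-1)^kg\big)\prod_{i=1}^k\Psi(z_i-|g|)^{d-2}\prod_{i=1}^{k-1}\varphi(z_i+z_{i+1})\,dz\,dg.$$
Since $\|h_A\|_2\|h_B\|_2\le c$, Lemma 5 yields
$$\mathbf{Pr}[\mathcal E]\le4c\,(d-1)^{1-k}\int_0^\infty\|Q_g\|^{k-1}dg=O\big((d-1)^{-k}/k\big).\tag{5}$$
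A union bound over paths proves the first assertion.

For the second, let $w_0$ make the best offer to $o$ among the neighbors other than $u_1$. The first edge at $o$ leads to $u_1$ or $w_0$. So the second or the third edge leads to some $w\notin\{u_1,w_0\}$. If $\kappa_o\le y$, then $|Z_o(w)-Z_o(w')|\le y$ for another neighbor $w'$.

Now fix the labels $w_0,w,w'$, and define $\mathcal E$ using $A_1=\theta_0-Z_o(w_0)$. Bound (5) still applies. The offer $Z_o(w)$ is independent of the pair $(\mathbf 1_{\mathcal E},Z_o(w'))$, so the additional condition multiplies the probability by at most $2cy$. Sum over the at most $d^3$ choices of labels and over all paths. $\square$

#### 3.3.3 The Bound on the Tree

**Lemma 7.** *There is a constant $C_0$ with the following property. Let $p$ be a fractional perfect matching of $\mathbb T$, jointly invariant with the independent means. If its value is at least $w^\circ-\rho$, where $0<\rho\le1$, then $\mathbf E\sqrt{p_e(1-p_e)}\le C_0\rho^{1/3}$ for every edge $e$.*

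*Proof.* Adjoin the messages, conditionally independently of $p$ given the means. The joint law is invariant. Let $q_v$ be the $p$-mass at $v$ outside its first edge, and $\sigma_v$ the mass outside its first two edges. By (4),
$$\mathbf E[\kappa_o\sigma_o]\le\rho.\tag{6}$$
Every edge $e$ at $o$ has $p_e(1-p_e)\le q_o$, so it suffices to bound $\mathbf E\sqrt{q_o}$.

Start a walk at $v_0=o$ along its second edge. On entering a vertex through one of its first two edges, leave through the other. On entering through any other edge, stop. The walk is a tight path, so its length $\lambda$ is finite almost surely by Lemma 6.

We have $q_{v_0}=\sigma_{v_0}+p_{v_0v_1}$. If the walk stops at $v_1$, then $p_{v_0v_1}\le\sigma_{v_1}$. Otherwise $v_1v_2\in M^\circ$, and $p_{v_0v_1}\le q_{v_1}=q_{v_2}$. By induction,
$$q_o\le\sum_{j=0}^{\lambda}\sigma_{v_j}.\tag{7}$$

Put $J=\min_{j\le\lambda}\kappa_{v_j}$ and $\mathcal A_\ell=\{\ell\le\lambda<2\ell\}$. Now start such a walk from every vertex. A tight path from $o$ is determined by its length and its initial edge. So at most $2d\ell$ of these walks visit $o$ in fewer than $2\ell$ steps. Mass transport, (6) and (7) give
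$$\mathbf E[Jq_o;\mathcal A_\ell]\le2d\ell\rho.$$
On $\mathcal A_\ell$, every vertex of the walk starts a tight path of length at least $\ell/2$. Mass transport and Lemma 6 give
$$\mathbf{Pr}[\mathcal A_\ell,\ J\le y]\le2d\ell\,\mathbf{Pr}[\mathcal B_{\lceil\ell/2\rceil},\ \kappa_o\le y]=O(y).$$
Also $\mathbf{Pr}[\mathcal A_\ell]=O(1/\ell)$. Splitting at $J=1/\ell$, we obtain $\mathbf E[J^{-2/3};\mathcal A_\ell]=O(\ell^{-1/3})$. Since $\sqrt{q_o}\le q_o^{2/5}$, Hölder's inequality yields
$$\mathbf E[\sqrt{q_o};\mathcal A_\ell]\le\mathbf E[Jq_o;\mathcal A_\ell]^{2/5}\;\mathbf E[J^{-2/3};\mathcal A_\ell]^{3/5}=O(\ell^{1/5}\rho^{2/5}).$$
The sum over powers of two $\ell\le\rho^{-1/3}$ is $O(\rho^{1/3})$. Longer walks have probability $O(\rho^{1/3})$ by Lemma 6. $\square$

#### 3.3.4 Returning to Finite Graphs

For $x\in[0,1]^n$, write $x(v)=\sum_{e\ni v}x_e$ and $\xi(x)=\sum_v|x(v)-1|$. The next lemma, proved in the Appendix, is our only use of expansion.

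**Lemma 8.** *On a tree-like expander, all $x,y\in[0,1]^n$ satisfy $f(y)\ge y\cdot x-O\big(\sqrt{K\xi(x)}\big)$.*

*Proof of Theorem 5.* We first show that whp
$$f(\theta)/K\ge w^\circ-o(1).\tag{8}$$
On $\mathbb T$, let $x^r_e$ be the conditional probability that $e\in M^\circ$, given the means within distance $r$ of $e$. Then $\mathbf E\sum_{e\ni o}x_e^r\theta_e=w^\circ$. By martingale convergence, $\eta_r=\mathbf E|x^r(o)-1|$ tends to $0$.

Apply the same rule to the edges of the finite graph whose $r$-neighborhoods are trees, and give the other edges the value zero. By Lemma 8 and Jensen's inequality,
$$\mathbf Ef(\theta)/K\ge w^\circ-O(\sqrt{\eta_r})-o(1).$$
Since $r$ is arbitrary, McDiarmid's inequality proves (8).

Next, choose a random covering map from $\mathbb T$ to the graph: send $o$ to a uniform vertex, and extend outward by uniform local bijections. Any fixed edge labels pull back to an invariant process on $\mathbb T$. All but $o(n)$ balls of a fixed radius are trees, and disjoint balls carry independent means. By Chebyshev's inequality, the law of the pulled-back means, given $\theta$, converges in probability to the product law.

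Suppose the theorem fails with the constant $2C_0$. Then along a subsequence we can choose deterministic $\theta$ and $\nu$ such that (8) holds, the pulled-back means converge to the product law, and $V(\nu)>2C_0n\rho(\nu)^{1/3}$.

Pull back the marginals of $\nu$ as well. By compactness, along a further subsequence the joint law converges and $\rho(\nu)\to\rho\in[\rho_0,1]$. The limit is an invariant fractional perfect matching with value at least $w^\circ-\rho$ and with $\mathbf E\sqrt{p_e(1-p_e)}\ge2C_0\rho^{1/3}$. This contradicts Lemma 7. $\square$

## 4 A PAC Algorithm for $\epsilon$-Optimal Matchings

In this section we prove Theorem 1. We combine Algorithm 1 with a stopping test that is valid on every instance.

### 4.1 Estimating the Regret

**Lemma 9.** *On a tree-like expander, for every instance and every perfect matching $S$, one can estimate $\mathcal R(S)$ within $\epsilon/4$ with probability at least $1-\delta$ using $C_\epsilon\log(2/\delta)$ pulls. The constant $C_\epsilon$ does not depend on $n$.*

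*Proof.* By taking medians, it suffices to achieve success probability $3/4$. Let $y$ be the vector of empirical means of $k$ pulls per arm. We make the pulls for a coordinate only when it is needed. Replacing $\theta$ by $y$ changes the regret of $S$ by at most $2\|y-\theta\|_1/K$, which has expectation at most $d/\sqrt k$.

For $\Lambda\ge1$, consider the zero-sum game with payoff
$$y\cdot x+\sum_vu_v(1-x(v)),\qquad x\in[0,1]^n,\quad u\in[-\Lambda,\Lambda]^{2K}.$$
Its value is $\max_x\{y\cdot x-\Lambda\xi(x)\}$. By Lemma 8, this lies between $f(y)$ and $f(y)+O(K/\Lambda)$.

Run $r$ steps of projected gradient ascent in $x$ and descent in $u$, starting from zero. With the standard step sizes, each coordinate has online regret $O(\Lambda\sqrt r)$ (Zinkevich, 2003). So the average payoff is within $O(K\Lambda/\sqrt r)$ of the value of the game.

This average is a sum over vertices of terms of size $O(\Lambda)$, each determined by $y$ within distance $r+1$ of its vertex. The same is true of $y(S)$. Choose $k$, $\Lambda$ and then $r$ large in terms of $\epsilon$. Evaluating the terms at $O(\Lambda^2/\epsilon^2)$ uniform vertices gives the estimate, by Markov's and Hoeffding's inequalities. $\square$

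> **Algorithm 2: AdaptiveMatching$(\epsilon,\delta)$**
>
> For $j=1,2,\dots$:
>
> 1. Run Algorithm 1 with $N=2^jn$ and $T_s=\sqrt{n/s}$, obtaining $S_j$.
> 2. Estimate $\mathcal R(S_j)$ by Lemma 9, with error probability $\delta/(20j^2)$.
> 3. If the estimate is at most $3\epsilon/4$, return $S_j$.

### 4.2 Correctness of Algorithm 2

With probability at least $1-\delta$, all estimates are accurate within $\epsilon/4$. On this event, the returned matching is $\epsilon$-optimal. Termination follows from the next subsection.

### 4.3 Query Complexity of Algorithm 2

For these temperatures, $1/(sT_s)=T_s/n$. Since $\mathrm{Ent}\le n$ and $V\le n/2$, every instance has $\Phi_s\le8nT_s$. Theorem 4 gives
$$\mathbf E\,\mathcal R(S_j)=O(2^{-j/2}).\tag{9}$$
Call $\theta$ *typical* if it satisfies the conclusions of Corollary 1 and Theorem 5. For typical $\theta$,
$$\Phi_s\le\max_{\rho\ge\rho_0}\big\{O(nT_s\rho^{2/3})-K(\rho-\rho_0)\big\}\le O(nT_s^3)+K\rho_0.$$
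Theorem 4 now gives
$$\mathbf E\,\mathcal R(S_j)=O(2^{-3j/2}+\rho_0).\tag{10}$$

Suppose that $\mathbf E\,\mathcal R(S_j)\le\epsilon/20$ for all $j\ge j_0$. By Markov's inequality, each such round produces an $(\epsilon/2)$-optimal matching with probability at least $0.9$. It therefore stops with probability at least $0.85$. The expected number of pulls is then $O(2^{j_0}n)$, plus a testing cost that does not grow with $n$.

By (9), we can always take $2^{j_0}=O(\epsilon^{-2})$. If $\rho_0$ is a small multiple of $\epsilon$, then by (10) we can take $2^{j_0}=O(\epsilon^{-2/3})$ for typical $\theta$. A random instance is atypical with probability $o(1)$, which contributes $o(n)$ expected pulls. This proves Theorem 1. $\square$

## 5 A Lower Bound

In this section we prove Theorem 2 and the lower bound in Theorem 3. We first bound the regret of uniform sampling. We then show that adaptive pulls can reduce this regret only slowly. The family is rich and the rewards are Bernoulli.

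Given any history, the means are independent. After $t$ pulls of an arm with $k$ successes, its posterior density is within a factor $c^2$ of the $\mathrm{Beta}(k+1,t-k+1)$ density. Let $m$ and $v$ be its posterior mean and variance. Each of $m$, $1-m$ and $v$ is within a factor $c^2$ of its Beta counterpart. In particular, $m\ge c^{-2}/(t+2)$. By Bayes' rule, the two possible posterior means after one more pull differ by
$$\frac{v}{m(1-m)}\in\Big[\frac{c^{-6}}{t+3},\ \frac{c^6}{t+3}\Big].\tag{11}$$

Let $m^t$ be the vector of posterior means after $t\ge1$ pulls of every arm. Each success count has probability at most $c/(t+1)$. By (11), consecutive counts give means $\Omega(1/t)$ apart. Hence $m^t$ satisfies the hypothesis of Lemma 2 whenever $T\ge1/t$.

### 5.1 The Uniform Sampling Problem

**Lemma 10.** *For $t\ge1$, we have $\mathbf Ef(\theta)-\mathbf Ef(m^t)=\Omega(n/t)$.*

*Proof.* Let $\mu$ be the prior mean, and put $\eta=1/(80c^4(t+2))$. For one arm, write $m=m_1^t$ and $\theta'=(1-\eta)\theta_1+\eta\mu$. We claim that $m$ is dominated by $\theta'$ in the convex order. Both have mean $\mu$, so it suffices to prove
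$$\mathbf E(\tau-m)_+\le\mathbf E(\tau-\theta')_+\quad\text{for all }\tau.\tag{12}$$
Replacing $\theta_1$ by $1-\theta_1$ if necessary, we may assume $\tau\le1/2$. We may also assume $\tau>c^{-2}/(t+2)$, since otherwise the left side is zero. Restricting to the event $\theta_1<\tau$ gives
$$\mathbf E(\tau-\theta')_+\ge\mathbf E(\tau-\theta_1)_+-c\eta\tau.$$

The quantity $\mathbf E(\tau-\theta_1)_+-\mathbf E(\tau-m)_+$ is the Bayes risk of deciding from $t$ pulls whether $\theta_1<\tau$, when an error costs $|\theta_1-\tau|$. Put
$$u=\frac1{4c}\sqrt{\frac{\tau}{t+2}}\le\frac\tau4.$$
For $0\le x\le u$, the KL divergence between the observations at means $\tau+x$ and $\tau-x$ is at most $32tx^2/(3\tau)\le2/3$. By Pinsker's inequality, the two error probabilities sum to at least $2/5$. The Bayes risk is therefore at least
$$\frac1c\int_0^u\frac{2x}5\,dx=\frac{u^2}{5c}=c\eta\tau.$$
This proves (12).

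The function $f$ is convex and the coordinates are independent. Replacing them one at a time gives
$$\mathbf Ef(m^t)\le\mathbf Ef\big((1-\eta)\theta+\eta\mu\mathbf 1\big)=\mathbf Ef(\theta)-\eta\big(\mathbf Ef(\theta)-K\mu\big).$$

By richness and the Sauer–Shelah lemma, there is a set $J$ of $\Omega(n)$ arms such that every subset of $J$ equals $S\cap J$ for some $S\in\mathcal F$. Choose $S$, depending only on the means in $J$, with $S\cap J=\{i\in J:\theta_i>\mu\}$. This shows that
$$\mathbf Ef(\theta)-K\mu\ge|J|\,\mathbf E(\theta_1-\mu)_+=\Omega(n).\qquad\square$$

### 5.2 The Reduction

Let $\gamma$ be as in Lemma 2, and let $\epsilon$ be small. By Lemma 10, we can fix $t=\Theta(1/\epsilon)$ such that
$$\mathbf Ef(\theta)-\mathbf Ef(m^t)\ge4\epsilon K.$$
Let $T$ be a small constant times $\epsilon^{1/\gamma}$. Then $T\ge1/t$. By McDiarmid's inequality and Lemma 2, whp
$$f(\theta)-F_T(m^t)\ge3\epsilon K-o(n).\tag{13}$$

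Consider any algorithm that makes $N$ pulls, padding with extra pulls if it stops early. An observer first sees $t$ separate pulls of every arm, and then watches the algorithm. Let $y_s$ be the observer's posterior mean vector after $s$ pulls of the algorithm, so that $y_0=m^t$.

By (11), each pull changes one coordinate of $y_s$ by a conditionally centered amount lying in an interval of length at most $c^6/t$. Apply Hoeffding's lemma to each term of $\sum_Se^{y_s(S)/T}$. It shows that
$$\exp\Big(\frac{F_T(y_s)-F_T(y_0)}T-\frac{c^{12}s}{8t^2T^2}\Big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-1/n$,
$$F_T(y_N)\le F_T(m^t)+\frac{c^{12}N}{8t^2T}+T\ln n.\tag{14}$$

Let $\hat S$ be the output. Given the observer's information, $\theta(\hat S)$ has mean $y_N(\hat S)\le F_T(y_N)$ and variance at most $K/4$. Combining Chebyshev's inequality with (13) and (14), we find that whp
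$$K\mathcal R(\hat S)\ge3\epsilon K-\frac{c^{12}N}{8t^2T}-o(n).$$
Thus whp the output is not $\epsilon$-optimal whenever
$$N\le8c^{-12}\epsilon Kt^2T=\Theta\big(n\epsilon^{1/\gamma-1}\big).$$
Taking $\gamma=3$ proves Theorem 2. Taking $\gamma=2$ completes the proof of Theorem 3. $\square$

## 6 Conclusion and Future Work

We determined the average-case sample complexity of perfect matchings in tree-like expanders to be $\Theta(n\epsilon^{-2/3})$. For rich matroids the exponent is $1/2$, which is the smallest possible among rich families. The two problems share the worst-case bound $O(n/\epsilon^2)$, yet their costs on typical instances differ polynomially in $1/\epsilon$.

Our results fix $\epsilon$ before letting $n$ grow, and the proof of Theorem 5 gives no explicit bound on how large $n$ must be. We have also counted only pulls: the marginals in Algorithm 1 are ratios of permanents, and we have not analyzed an approximate implementation. Finally, it remains open whether $O(n\epsilon^{-2/3})$ pulls suffice on average for every bounded-degree bipartite graph.

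## Appendix

### Proof of Lemma 4

For $\Lambda>0$, consider the recursion
$$X\overset{\mathrm{law}}=\max\{-\Lambda,\ \theta_1-X_1,\ \dots,\ \theta_{d-1}-X_{d-1}\}.$$
It acts continuously on the compact convex set of laws on $[-\Lambda,\Lambda+1]$. By the Schauder–Tychonoff theorem, it has a fixed point. We show that $\mathbf E|X|$ is bounded uniformly in $\Lambda$. Any weak subsequential limit as $\Lambda\to\infty$ then proves the lemma.

Let $Z_j=\theta_j-X_j$, $1\le j\le d$, be independent. Write $Z^{(1)}>\dots>Z^{(d)}$ for their order statistics, and put $\hat Z^{(j)}=\max(Z^{(j)},-\Lambda)$. The variable $X'=\max(-\Lambda,Z_2,\dots,Z_d)$ is a copy of $X$, independent of $(\theta_1,X_1)$. The event $\mathcal A=\{\theta_1>X_1+X'\}$ is symmetric in $X_1$ and $X'$, and has probability at most $1/d$. Therefore
$$1\ge d\,\mathbf E[\theta_1;\mathcal A]=d\,\mathbf E[Z_1+X';\mathcal A]=\mathbf E\big[\hat Z^{(1)}+\hat Z^{(2)};\,Z^{(1)}>-\Lambda\big]\ge\mathbf E\big[\hat Z^{(1)}+\hat Z^{(2)}\big].$$
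On the other hand,
$$0\le\mathbf E\theta_1=\mathbf EZ_1+\mathbf EX'=\frac1d\sum_j\mathbf EZ^{(j)}+\frac{d-1}d\,\mathbf E\hat Z^{(1)}+\frac1d\,\mathbf E\hat Z^{(2)}.$$
Subtracting, and using $\hat Z^{(j)}\ge Z^{(j)}$, we obtain
$$\mathbf E\big[Z^{(2)}-Z^{(d)}\big]\le d.\tag{15}$$

Let $z_0$ be a median of $Z_1$. Restricting (15) to the event $Z_1,Z_2\ge z_0$ gives $\mathbf E(z_0-Z_3)_+\le4d$.

Since $z_0\ge-\Lambda-1$, we have $\mathbf{Pr}[X\le z_0+1]\ge2^{1-d}$, and hence $\mathbf{Pr}[Z_1\ge-z_0-1]\ge2^{1-d}$. Restricting (15) to the event that $Z_1,Z_2\ge-z_0-1$ and $Z_3\le z_0$ gives $-2z_0-1\le2d\cdot4^{d-1}$.

These two bounds show that $\mathbf E(Z_1)_-=O(1)$. Finally, $\mathbf EX_-\le\mathbf E(Z_1)_-$ and $\mathbf EX_+\le(d-1)(1+\mathbf EX_-)$. $\square$

### Proof of Lemma 8

Consider a matching that misses $j\ge1$ vertices on each side. Run alternating breadth-first searches from the unmatched vertices of each side. Until an augmenting path is found, each double step multiplies the number of vertices reached on the starting side by at least $1+\alpha$, as long as this number is at most $K/2$. By regularity, neighborhoods are never smaller than the sets themselves.

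After $O(\log(eK/j))$ steps, both searches have therefore reached more than half of the same side, and they meet. So there is an augmenting path of that length. Repeating this completes the matching while removing
$$O\Big(\sum_{i\le j}\log(eK/i)\Big)=O(\sqrt{jK})$$
edges, each of weight at most $1$.

Now decrease $x$ at overloaded vertices to obtain a fractional matching $x'$ with $\|x-x'\|_1\le\xi(x)$. Its total mass is at least $K-2\xi(x)$. The bipartite matching polytope is integral, so $x'$ is a mixture of matchings that miss at most $2\xi(x)$ vertices per side on average. Completing each of them and applying Jensen's inequality gives
$$f(y)\ge y\cdot x-\xi(x)-O\big(\sqrt{K\xi(x)}\big).$$
Since $\xi(x)=O(K)$, the lemma follows. $\square$

## References

- D. Aldous (1992). Asymptotics in the random assignment problem. *Probab. Theory Related Fields* 93.
- D. Aldous (2001). The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms* 18.
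- D. Aldous, C. Bordenave and M. Lelarge (2008). Near-minimal spanning trees: a scaling exponent in probability models. arXiv:math/0609547.
- D. Aldous and R. Lyons (2007). Processes on unimodular random networks. *Electron. J. Probab.* 12.
- D. Aldous and A. Percus (2003). Scaling and universality in continuous length combinatorial optimization. *PNAS* 100.
- P. M. Aronow, N. Kallus and P. Lopatto (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- R. Brualdi (1969). Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1.
- J. Chen, X. Chen, Q. Zhang and Y. Zhou (2017). Adaptive multiple-arm identification. *ICML*; arXiv:1706.01026.
- L. Chen, A. Gupta and J. Li (2016). Pure exploration of multi-armed bandit under matroid constraints. *COLT*.
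- L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
- S. Chen, T. Lin, I. King, M. Lyu and W. Chen (2014). Combinatorial pure exploration of multi-armed bandits. *NIPS*.
- N. Enriquez, M. Liu, L. Ménard and V. Perchet (2024). Optimal unimodular matchings. arXiv:2407.03141.
- S. Ito, T. Tsuchiya and J. Honda (2022). Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*.
- M. Jourdan, M. Mutný, J. Kirschner and A. Krause (2021). Efficient pure exploration for combinatorial bandits with semi-bandit feedback. arXiv:2101.08534.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson (2020). An empirical process approach to the union bound. *NeurIPS*.
- J. Komiyama, K. Ariu, M. Kato and C. Qin (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
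- A. Lubotzky, R. Phillips and P. Sarnak (1988). Ramanujan graphs. *Combinatorica* 8.
- R. Motwani (1994). Average-case analysis of algorithms for matchings and related problems. *J. ACM* 41.
- K. Mulmuley, U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- H. Nguyen and K. Onak (2008). Constant-time approximation algorithms via local improvements. *FOCS*.
- M. Parnas and D. Ron (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoret. Comput. Sci.* 381.
- A. Schrijver (1998). Counting 1-factors in regular bipartite graphs. *J. Combin. Theory B* 72.
- J. Yao, J. Zhao and X. Zhou (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
- Y. Zhou, X. Chen and J. Li (2014). Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*.
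- J. Zimmert and Y. Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
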